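# MULTIPLIER RULES FOR SEMIALGEBRAIC SET-VALUED MAPS WITH CONVEX CONTINGENT DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when convexity of the derivative of a set-valued map is enough for the Fritz John multiplier rule in the presence of equality constraints. The maps act between Euclidean spaces, their epigraphs are closed and semialgebraic with a convex contingent cone, and they are coupled through continuous functions differentiable at the solution. The rule holds on a given epigraph exactly when certain stable homotopy classes are nonzero. It holds on all finite products from a family of epigraphs exactly when a single Morava K-theory (rational and mod $p$ homology included) detects all these classes. Consequently, among classes of such sets that contain the subspaces, are stable under products and changes of variables, and obey the intersection rule, there is no largest one. The maximal classes correspond bijectively to the Morava K-theories. We also exhibit a map with zero Clarke epiderivative for which the rule holds if the map occurs at most three times in a problem, and can fail if it occurs four times.

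2020 *Mathematics subject classification*: primary 49J53, 90C46; secondary 14P10, 55P42.

Keywords and phrases: set-valued optimization, contingent epiderivative, Clarke epiderivative, multiplier rule, intersection rule, Morava K-theory.

## 1. Introduction

Set-valued maps enter optimization problems as objectives, as inclusion constraints and as solution maps of subsystems. The usual route to a necessary optimality condition replaces each map by a convex cone tangent to its graph or epigraph, and then applies a separation theorem. It is therefore a basic question which convex cones may be used, and which may be used together.

Derivatives defined by tangent cones go back to Aubin [1]. Jahn and Rauh [13] introduced the contingent epiderivative, for which Götz and Jahn [10] obtained a multiplier rule under convexity assumptions. Lalitha, Dutta and Govil [14] removed these assumptions by introducing the Clarke epiderivative. The only property of the Clarke tangent cone used in their proof is that it is a convex subcone of the contingent cone. However, their ordering cones have interior points, and the objective and the constraint are differentiated as one map. When equality constraints are present, or the maps are differentiated separately, one must show that sets with transversal tangent cones really meet. Convexity of the cones does not guarantee this.

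Two methods are available for that purpose. The first uses a variational principle. It applies to the Clarke cone with strictly differentiable data [5]; see Ward [22] for the search for larger convex cones. The second uses Brouwer's theorem and needs differentiability at the solution only. It is found in Halkin [11] and Boltyanskii [3], and was extended to set-valued maps by Sussmann [20] and by Palladino and Rampazzo [16]. Answering a question of Sussmann, Bressan [4] showed that the two methods cannot be merged: two sets may meet only at the origin although a Boltyanskii cone to one is strongly transversal to the Clarke cone to the other. This leaves open how far the second method extends, and whether it has a largest extension.

We answer both questions for closed semialgebraic epigraphs in Euclidean spaces whose contingent cones are convex. To each relatively interior tangent vector we attach a stable homotopy class, its *index*. The multiplier rule holds for all continuous data differentiable at the solution if and only if no index vanishes. This property is not preserved under products, so maps which can be used separately need not be usable together. Our main theorem says that a family can be used together, with arbitrary repetitions, if and only if one Morava K-theory detects all its indices. Thus there is one maximal class for the rationals and one for each pair $(p,n)$, with $p$ prime and $1\le n\le\infty$. Any two of these classes are incompatible in the sense of Bressan's example.

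Stable homotopy has been used to solve inclusions by Gabor and Kryszewski [9], and Franek and Krčál [8] relate the robustness of zeros to extension problems for maps into spheres. The dependence of products and intersections on a prime is familiar in dimension theory [7, 17]. The deep input in our proofs is the nilpotence theorem of Devinatz, Hopkins and Smith [6, 12]. We prove nothing new in homotopy theory. To our knowledge, the exact criterion for the multiplier rule and the resulting classification are new.

Section 2 collects the definitions and quoted results. In Section 3 we construct the index, prove the criterion, and compare it with the rule for the Clarke epiderivative. Section 4 contains the classification and a Fritz John theorem for set-valued problems whose constraint cones may have empty interior.

## 2. Preliminaries

All vector spaces are Euclidean, $C^*$ denotes the dual of a cone $C$, and ri denotes relative interior. For a set $A$ containing $0$, the *contingent cone* and the *Clarke tangent cone* at $0$ are

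$$T(A)=\{v:\exists\, r_k\downarrow0,\ \exists\, v_k\to v \text{ with } r_kv_k\in A\},$$

$$T_c(A)=\{v:\forall\, a_k\to0 \text{ in } A,\ \forall\, r_k\downarrow0,\ \exists\, v_k\to v \text{ with } a_k+r_kv_k\in A\}.$$

Let $F:X\to2^Y$ and let $C\subseteq Y$ be a pointed closed convex cone. Put $\operatorname{epi}(F)=\{(x,y):y\in F(x)+C\}$; for $C=\{0\}$ this is the graph. Let $y^*\in F(x^*)$ and $A=\operatorname{epi}(F)-(x^*,y^*)$. The *contingent epiderivative* $DF(x^*,y^*)$ and the *Clarke epiderivative* $D_cF(x^*,y^*)$, when they exist, are the single-valued maps $X\to Y$ with epigraphs $T(A)$ and $T_c(A)$ respectively [13, 14].

A single-valued map $f$ is of *class $\mathcal D$* if it is continuous and is Fréchet differentiable at $0$. We write $f'$ for its derivative at $0$.

The following facts are in [2, Theorems 9.2.1 and 9.3.2, Proposition 2.6.9].

LEMMA 2.1. (i) *A pair of compact semialgebraic sets has a semialgebraic triangulation.*

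(ii) *For a semialgebraic family of pairs of sets, the parameter space has a finite semialgebraic partition over each piece of which the family is semialgebraically trivial.*

(iii) *A continuous semialgebraic function on a closed semialgebraic subset of a locally closed semialgebraic set has a continuous semialgebraic extension.*

We refer to Ravenel [18] for stable homotopy theory. By a *stable map* we mean a map $\omega:W\to\mathbb S$ from a finite spectrum to the sphere spectrum. Concretely, it is represented by a based map from a compact polyhedron to a sphere $S^d$, and $\omega=0$ means that some suspension of this map is null-homotopic. The identity of $\mathbb S$ is denoted by $1$.

Write $\omega\preceq\omega_1$ if $\omega$ factors through $\omega_1$, and $\omega\sim\omega_1$ if each factors through the other. The smash product $\wedge$ respects these relations. If $\omega\preceq\omega_1$ and $\omega\ne0$, then $\omega_1\neq0$.

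Let

$$\mathcal P=\{0\}\cup\{(p,n):p\text{ prime},\ 1\le n\le\infty\}.$$

Each $\mathfrak p\in\mathcal P$ labels a homology theory $K(\mathfrak p)$, called a *Morava K-theory*. Here $K(0)$ is rational homology and $K(p,\infty)$ is mod $p$ homology. For finite $n$, the coefficient ring of $K(p,n)$ is $\mathbb F_p[v_n,v_n^{-1}]$, with $v_n$ of degree $2p^n-2$. Define

$$\operatorname{supp}\omega=\{\mathfrak p\in\mathcal P:K(\mathfrak p)_*(\omega)\neq0\}.$$

If $\omega\preceq\omega_1$, then $\operatorname{supp}\omega\subseteq\operatorname{supp}\omega_1$. Each coefficient ring is a graded field and each theory has a Künneth isomorphism, so

(1) $$\operatorname{supp}(\omega_1\wedge\omega_2)=\operatorname{supp}\omega_1\cap\operatorname{supp}\omega_2.$$

Part (i) of the next lemma is the nilpotence theorem in the form of Hopkins and Smith [12, Theorem 3]. Part (ii) is due to Mitchell [15]; see also [18].

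LEMMA 2.2. *Let $p$ be a prime.*

(i) *If $\operatorname{supp}\omega$ contains neither $0$ nor any $(p,n)$ with $1\le n\le\infty$, then some smash power of $\omega$ vanishes after localization at $p$.*

(ii) *For $1\le n<\infty$ there is a finite spectrum $V$ such that, for $1\le m\le\infty$, $K(p,m)_*(V)\neq0$ if and only if $m\ge n$.*

We need three consequences.

LEMMA 2.3. (i) *If $\operatorname{supp}\omega=\emptyset$, then some smash power of $\omega$ is zero.*

(ii) *If the supports of a family of stable maps have empty intersection, then so do finitely many of them.*

(iii) *For $1\le n<\infty$, the set $U(p,n)=\{(p,m):n\le m\le\infty\}$ and its complement in $\mathcal P$ are supports of stable maps.*

PROOF. (i) Since $\omega$ vanishes in rational homology, it has finite order $a$, and $a$ annihilates all its smash powers. By Lemma 2.2(i), a high power vanishes after localization at each prime dividing $a$. That power is zero.

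(ii) Some member of the family omits $0$ from its support and so has finite order $a$. Its support contains only pairs $(p,n)$ with $p\mid a$. For each such $p$, some member $\omega:W\to\mathbb S$ omits $(p,\infty)$.

Let the cells of $W$ have dimensions in $[-b,b]$. If $2p^n-2>b+1$, the Atiyah–Hirzebruch spectral sequence identifies $K(p,n)_0(\omega)$ with $H_0(\omega;\mathbb F_p)=0$. A nonzero module map into a graded field is onto, so $K(p,n)_*(\omega)=0$ for these $n$.

Thus finitely many supports already have finite intersection, and finitely many more remove the remaining points.

(iii) Smash the spectrum of Lemma 2.2(ii) with the mod $p$ Moore spectrum. This gives a finite spectrum $V$ with $K(\mathfrak p)_*(V)\ne0$ exactly for $\mathfrak p\in U(p,n)$. Let $V^\vee$ be its Spanier–Whitehead dual, with evaluation $\varepsilon:V^\vee\wedge V\to\mathbb S$ and coevaluation $\iota:\mathbb S\to V\wedge V^\vee$.

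The composite $(1\wedge\varepsilon)(\iota\wedge1)$ is the identity of $V$. By the Künneth isomorphism, each of $\varepsilon$ and $\iota$ is therefore nonzero in $K(\mathfrak p)$ exactly when $\mathfrak p\in U(p,n)$. Hence $\operatorname{supp}\varepsilon=U(p,n)$. By the long exact sequence, the fibre $W\to\mathbb S$ of $\iota$ has the complementary support. □

Finally, let $(M,\partial M)$ be a pair of compact polyhedra, and let $u$ be a continuous map from $M$ to a $d$-dimensional space $E$ with no zero on $\partial M$. Choose a bounded open convex neighbourhood $O$ of $0$ which misses $u(\partial M)$. Then $u$ induces a map

$$[u]:M/\partial M\longrightarrow E/(E\setminus O)\cong S^d.$$

As usual, $M/\emptyset$ is $M$ with a base point added. The homotopy class of $[u]$ does not depend on $O$ and is unchanged by homotopies with no zero on $\partial M$. It is trivial if $u$ has no zero. Composing $u$ with a linear isomorphism changes the stable class of $[u]$ at most by a sign.

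## 3. Necessary optimality criteria

It is convenient to work with the translated epigraphs themselves. A problem involving several maps is then posed on the product of their epigraphs, as in the proof of Theorem 4.3 below.

DEFINITION 3.1. A set $A\subseteq R^n$ is *admissible* if it is closed and semialgebraic, $0\in A$, and $T(A)$ is convex.

For semialgebraic $A$, the function $r\mapsto\operatorname{dist}(v,r^{-1}A)$ is semialgebraic and so has a limit as $r\downarrow0$. Hence $T(A_1\times A_2)=T(A_1)\times T(A_2)$, and products of admissible sets are admissible.

Consider the problem

(Q) W Min $f(w)$ subject to $g(w)\in-D$, $\ h(w)=0$, $\ w\in A\times R^j$.

Here $j\ge0$, and $f,g,h$ are of class $\mathcal D$ with values in $Y,Z,E$. The cones $C\subseteq Y$ and $D\subseteq Z$ are pointed, closed and convex, with nonempty interiors. The origin is a *local weak minimizer* if it is feasible and no feasible $w$ near $0$ satisfies $f(w)-f(0)\in-\operatorname{int}C$.

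DEFINITION 3.2. The *multiplier rule holds on* $A$ if, for every problem (Q) having $0$ as a local weak minimizer, there is a nonzero $(\varphi,\psi,\mu)\in C^*\times D^*\times E^*$ such that $\psi(g(0))=0$ and

(2) $$\varphi(f'w)+\psi(g'w)+\mu(h'w)\ge0\quad\text{for all } w\in T(A)\times R^j.$$

We now construct the invariant which decides this property. Let $A$ be admissible and $T=T(A)$. Let $L$ be the span of $T$, $d=\dim L$, and $\pi$ the orthogonal projection onto $L$. Cluster points of the sets $r^{-1}A$ as $r\downarrow0$ lie in $L$. So for every bounded set $\Omega$ and every $f$ of class $\mathcal D$,

(3) $$x-\pi x\to0\quad\text{and}\quad\frac{f(rx)-f(0)}r-f'\pi x\to0$$

as $r\downarrow0$, uniformly for $x\in\Omega\cap r^{-1}A$.

Fix a semialgebraic norm $\|\cdot\|$ on $L$, with closed unit ball $B$. The Euclidean norm is written $|\cdot|$. For $v\in\operatorname{ri}T$ and $\delta,r>0$, put

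$$M(\delta,r)=\{x\in r^{-1}A:\ |x-v|\le1,\ \|\pi x-v\|\le\delta\},$$

and let $\partial M(\delta,r)$ be the subset on which $\|\pi x-v\|=\delta$. The formula $q(x)=(\pi x-v)/\delta$ defines a map of pairs $q:(M,\partial M)\to(B,\partial B)$.

Apply Lemma 2.1(ii) with parameters $(\delta,r)$. By cylindrical decomposition, one piece of the partition contains all pairs with $\delta$ small and $r$ below a positive semialgebraic function of $\delta$. Such a function dominates a power of $\delta$. Thus the family is trivial over a region

$$\Delta=\{(\delta,r):0<\delta\le\delta_0,\ 0<r\le\delta^\nu\},$$

where $\nu$ is a positive integer. Since $\Delta$ is path connected, the trivialization makes all the maps $q$ over $\Delta$ homotopic.

We take $\delta_0$ so small that $\delta_0B$ has Euclidean radius less than $1/2$. By (3), for fixed $\delta\le\delta_0$ and small $r$, the condition $|x-v|\le1$ can then be replaced by membership of any fixed bounded neighbourhood of $v+\delta B$ in $R^n$.

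DEFINITION 3.3. The *index* $\omega(A,v)$ is the stable map represented by $[q]:M(\delta,r)/\partial M(\delta,r)\to S^d$, for $(\delta,r)\in\Delta$.

LEMMA 3.1. *Let $A$ be admissible and $v\in\operatorname{ri}T$. Let $h:R^n\to E$ be of class $\mathcal D$, with $h(0)=0$, $h'v=0$ and $h'(L)=E$.*

(i) *If $\omega(A,v)\ne0$, then $v\in T(A\cap h^{-1}(0))$.*

(ii) *Let $A_1$ be admissible, and let $\Phi$ be of class $\mathcal D$ with $\Phi(0)=0$ and $\Phi(A\cap h^{-1}(0))\subseteq A_1$. Suppose that $v_1=\Phi'v$ lies in $\operatorname{ri}T(A_1)$, and that $\Phi'(L\cap\ker h')$ equals the span $L_1$ of $T(A_1)$. Then $\omega(A,v)\preceq\omega(A_1,v_1)$.*

PROOF. (i) Choose a linear map $b$ such that $J=(h',b)$ is an isomorphism on $L$. Fix $\delta\le\delta_0$, and on $M(\delta,r)$ put

$$u(x)=\big(h(rx)/r,\ b(\pi x-v)\big).$$

By (3), $u(x)-J(\pi x-v)\to0$ uniformly. For small $r$ the linear homotopy between these two maps has no zero on $\partial M$. Hence $[u]$ represents $\pm\omega(A,v)$, and $u$ has a zero. Letting $r\downarrow0$ and then $\delta\downarrow0$ proves (i).

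(ii) Objects associated with $A_1$ carry the subscript 1. The map $(\pi_1\Phi',h')$ sends $L$ onto $L_1\times E$, so it can be completed to an isomorphism $(\pi_1\Phi',h',b)$. Put $\theta(x)=\Phi(rx)/r$ and

$$u=(\alpha,\beta),\qquad \alpha(x)=\pi_1\theta(x)-v_1,\qquad\beta(x)=\big(h(rx)/r,\ b(\pi x-v)\big).$$

Fix $\delta\le\delta_0$ so small that $|\theta-v_1|\le1$ on $M(\delta,r)$ for small $r$. As in (i), $[u]$ represents $\pm\omega(A,v)$ for small $r$. Moreover, there is a small $\delta_1>0$, independent of $r$, such that $\max(\|\alpha\|,|\beta|)\ge2\delta_1$ on $\partial M$. Fix such an $r$ with $(\delta,r)\in\Delta$ and $(\delta_1,r)\in\Delta_1$.

The set $N=\{x\in r^{-1}A_1:|x-v_1|\le1\}$ is triangulable, so there is a retraction $\rho$ of a neighbourhood onto $N$. The map $\theta$ sends the zeros of $\beta$ into $N$. By compactness, for some $0<\varepsilon<\delta_1$ the map $\rho\theta$ is defined on $M_\varepsilon=\{x\in M:|\beta(x)|\le\varepsilon\}$ and satisfies $\|\pi_1(\rho\theta-\theta)\|\le\delta_1$ there.

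Regard $M_1/\partial M_1$ as the quotient of $N$ by the set $\{\|\pi_1x-v_1\|\ge\delta_1\}$. Regard $S^{d-d_1}$ as the quotient of the target of $\beta$ by $\{|\cdot|\ge\varepsilon\}$. Define

$$\gamma:M/\partial M\to(M_1/\partial M_1)\wedge S^{d-d_1}$$

by $\gamma(x)=\rho\theta(x)\wedge\beta(x)$ on $M_\varepsilon$, sending all other points to the base point. This is well defined because $\|\alpha\|\ge2\delta_1$ on $\partial M\cap M_\varepsilon$. For the same reason, the linear homotopy from $\pi_1\rho\theta-v_1$ to $\alpha$ gives a based homotopy from $([q_1]\wedge1)\gamma$ to $[u]$. This is the required factorization. □

Taking $E=\{0\}$ and $\Phi$ the identity shows that, up to $\sim$, the index does not depend on the norm.

LEMMA 3.2. *Let $A,A_1,A_2$ be admissible, and let $v,v_1,v_2$ lie in the relative interiors of their contingent cones.*

(i) *$\omega(A_1\times A_2,(v_1,v_2))\sim\omega(A_1,v_1)\wedge\omega(A_2,v_2)$.*

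(ii) *If a neighbourhood of $v$ in $L$ lies in $r^{-1}A$ for all small $r$, then $\omega(A,v)\sim1$. This is always so when $A$ is convex.*

(iii) *If $T(A)$ is a subspace, then $\omega(A,0)\preceq\omega(A,v)$.*

PROOF. (i) Use the maximum of the two norms. For fixed small $\delta$ and small $r$, the pair $(M,\partial M)$ of the product is the product of the two pairs, and $q=q_1\times q_2$.

(ii) The inclusion $v+\delta B\subseteq M$ gives a right inverse of $[q]$, so $1\preceq\omega(A,v)$. The opposite relation always holds. If $A$ is convex, the convex sets $r^{-1}A$ increase as $r\downarrow0$, and their union contains $\operatorname{ri}T$. Hence they eventually contain a simplex which is a neighbourhood of $v$ in $L$.

(iii) Let $M_0$ and $M_v$ denote the sets with centres $0$ and $v$. Fix a small $\delta$ and put $a=(\|v\|+\delta)/\delta$. For small $r$, the set $M_v(\delta,r)$ is the part of $aM_0(\delta,ar)$ lying over $v+\delta B$. Dilating by $a$ and collapsing the rest gives a map $M_0/\partial M_0\to M_v/\partial M_v$. Its composite with $[q_v]$ is $[a\pi x-v]$. The homotopy $a\pi x-sv$, $0\le s\le1$, has no zero on $\partial M_0$, so this composite represents $\omega(A,0)$. □

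The next lemma turns a vanishing index into a constraint function.

LEMMA 3.3. *Suppose $\omega(A,v)=0$. After replacing $A$ by $A\times R^j$ and $v$ by $(v,0)$ for a suitable $j$, there exist $r_0>0$ and a semialgebraic map $h:R^n\times R\to L$ of class $\mathcal D$ such that $h(0)=0$, $h'(w,r)=\pi w-rv$, and $h$ has no zero on*

$$\Gamma=\{(w,r):w\in A,\ |w-rv|\le r,\ 0<r\le r_0\}.$$

*Instead of being semialgebraic, $h$ may be chosen differentiable everywhere.*

PROOF. We first arrange that $q|_{\partial M}$ extends to a map $M\to\partial B$. Choose $j\ge1$ such that the $(j-1)$-fold suspension of $[q]$ is null-homotopic. Use the maximum norm on $L\times R^j$, and put $I=[-1,1]$. For fixed small $\delta$ and small $r$, the map associated with $A\times R^j$ is, after rescaling, of the form

$$q_1\times\mathrm{id}:M_1\times I\to B_1\times I,$$

where $[q_1]$ is null-homotopic.

Collapsing all of $\partial(B_1\times I)$ except its open top face is a homotopy equivalence onto $B_1/\partial B_1$. It turns the boundary restriction of $q_1\times\mathrm{id}$ into the map which equals $[q_1]$ on $M_1\times\{1\}$ and is constant on the rest of the boundary. A null-homotopy of $[q_1]$ extends that map over $M_1\times I$. The homotopy extension property now gives the desired extension, first for one parameter value and then for every parameter value in $\Delta$. From here on, $A$ denotes $A\times R^j$.

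We next choose the extensions continuously along the curve $\delta=r^{1/\nu}$, $0<r\le r_0=\delta_0^\nu$. The trivialization identifies the pairs on this curve with a fixed pair $(M,\partial M)$, carrying a continuous semialgebraic family of maps $q_r$.

Let $c_0:M\to\partial B$ extend $q_{r_0}|_{\partial M}$. We may take $c_0$ semialgebraic. Indeed, approximate $c_0-q_{r_0}$ uniformly by a continuous semialgebraic map vanishing on $\partial M$, add $q_{r_0}$, and normalize.

A triangulation provides continuous semialgebraic maps $\rho:M\to M$ and $\lambda:M\to[0,1]$ with the following properties. The map $\rho$ fixes $\partial M$ pointwise and sends a closed neighbourhood $U$ of $\partial M$ into $\partial M$. The function $\lambda$ equals $1$ on $\partial M$ and vanishes outside $U$. Define

$$c(x,r)=\begin{cases}q_{\lambda(x)r+(1-\lambda(x))r_0}(\rho(x))&\text{if }x\in U,\\ c_0(\rho(x))&\text{if }\lambda(x)=0.\end{cases}$$

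The two formulas agree on the overlap. Thus $c$ is continuous and semialgebraic, takes values in $\partial B$, and satisfies $c(\cdot,r)=q_r$ on $\partial M$. Transfer $c$ back to the sets $M(r^{1/\nu},r)$.

On $\Gamma$ put

$$h(w,r)=\begin{cases}r^{1+1/\nu}\,c(w/r,r)&\text{if }\|\pi w-rv\|\le r^{1+1/\nu},\\ \pi w-rv&\text{otherwise.}\end{cases}$$

This map is continuous, semialgebraic and nowhere zero. It has the form

$$h(w,r)=\pi w-rv+r^{1+1/\nu}e(w,r),\qquad\|e\|\le2.$$

The set $\Gamma$ is closed in the half-space $r>0$. By Lemma 2.1(iii) and radial retraction onto $2B$, we can extend $e$ semialgebraically to this half-space with the same bound. For $r\le0$ put $h=\pi w-rv$. Then $h$ has the stated properties.

For the last assertion, approximate $e$ on the open half-space by a bounded smooth map, closely enough that $h$ still has no zero on $\Gamma$. The factor $r^{1+1/\nu}$ makes $h$ differentiable at every point with $r=0$. □

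We can now give the exact criterion.

THEOREM 3.1. *The multiplier rule holds on an admissible set $A$ if and only if $\omega(A,v)\ne0$ for every $v\in\operatorname{ri}T(A)$. If it fails, then it fails for a problem with $f$ linear and real-valued, $g$ linear and $h$ differentiable everywhere.*

PROOF. Suppose no index vanishes. By Lemma 3.2 the same is true of $A\times R^j$, so we may assume $j=0$. Let $0$ be a local weak minimizer of (Q), and consider the convex set

$$\Lambda=\{(f'w+c,\ g(0)+g'w+z,\ h'w):w\in T,\ c\in C,\ z\in D\}.$$

Assume that $0\in\operatorname{int}\Lambda$. Then $h'(L)=E$. Since affine maps carry relative interiors onto relative interiors, there is $v\in\operatorname{ri}T$ with

$$f'v\in-\operatorname{int}C,\qquad g(0)+g'v\in-\operatorname{int}D,\qquad h'v=0.$$

Lemma 3.1(i) gives $r_k\downarrow0$ and $v_k\to v$ such that $w_k=r_kv_k\in A$ and $h(w_k)=0$. For large $k$,

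$$f(w_k)-f(0)=r_k(f'v+o(1))\in-\operatorname{int}C,$$

$$g(w_k)=(1-r_k)g(0)+r_k\big(g(0)+g'v+o(1)\big)\in-D.$$

This contradicts minimality.

Hence some nonzero $(\varphi,\psi,\mu)$ is nonnegative on $\Lambda$. As $T$, $C$ and $D$ are cones, we obtain (2), $\varphi\in C^*$, $\psi\in D^*$ and $\psi(g(0))\ge0$. Since $g(0)\in-D$, it follows that $\psi(g(0))=0$.

Conversely, suppose $\omega(A,v)=0$, and take the enlarged set $A$ and the map $h$ from Lemma 3.3. Minimize $-r$ over $A\times R$ subject to $h(w,r)=0$ and $|w-rv|\le r$. The last constraint reads $g(w,r)\in-D$, where $g(w,r)=-(r,w-rv)$ and $D=\{(t,z):|z|\le t\}$. The origin is an isolated feasible point, and hence a local minimizer.

Inequality (2) at $(v,1)$ forces $\varphi=0$ and $\psi=0$. Also $h'(T\times R)=T+Rv=L$, because $v\in\operatorname{ri}T$. Hence $\mu=0$ as well, and the rule fails. □

REMARK 3.1. Let $F$ have a closed semialgebraic epigraph and a Clarke epiderivative at $(x^*,y^*)$, and let $\operatorname{int}C\neq\emptyset$. Write $A_0$ for the translated epigraph. The semialgebraic cone $T_c(A_0)$ projects onto $X$ and contains $\{0\}\times C$, so it has interior points. By Rockafellar's theorem [19], each of them has a neighbourhood contained in $r^{-1}A_0$ for all small $r$.

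Thus $A=A_0\cap T_c(A_0)$ is admissible, $T(A)=T_c(A_0)$, and all its indices are equivalent to $1$. A minimizer over $A_0$ is also one over $A$. Applied to the pair formed by the objective and the constraint, Theorem 3.1 therefore recovers [14, Theorem 3.1] for such maps and permits additional equality constraints of class $\mathcal D$.

REMARK 3.2. Whenever $T(A)$ has interior points, $q$ identifies $M$ with a closed subset of $B$. The index is $1$ if this subset is all of $B$, and $0$ otherwise. This is why no further homotopy theory is visible in the setting of [14].

Without interior points, every nonzero stable map occurs as an index. Let $\Pi\subseteq R^m$ be a compact semialgebraic set and $\chi:\Pi\to S^d$ a continuous semialgebraic surjection. Define $G_\chi:R^{d+1}\to2^{R^m}$ by

$$G_\chi(x)=|x|^2\,\chi^{-1}(x/|x|)\quad(x\neq0),\qquad G_\chi(0)=\{0\},$$

and let $A_\chi$ be its graph.

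LEMMA 3.4. *The set $A_\chi$ is admissible, $T(A_\chi)=R^{d+1}\times\{0\}$, and $\omega(A_\chi,0)$ is the stable class of $\chi$. Every nonzero stable map is obtained in this way.*

PROOF. We have $A_\chi=\{(t\chi(s),t^2s):t\ge0,\ s\in\Pi\}$, which gives the first two assertions. For small $\delta$ and $r$, the set $M(\delta,r)$ corresponds to $0\le t\le\delta r$. It is the cone on $\Pi$, with base $\partial M$, and $[q]$ is the suspension of $\chi$. Finally, polynomial approximation followed by normalization gives a semialgebraic representative of any stable map. This representative is onto if the stable map is nonzero. □

EXAMPLE 3.1. Let $\eta:S^3\to S^2$ be the Hopf map. The values of $G_\eta:R^3\to2^{R^4}$ are circles of radius $|x|^2$. The Hopf fibres depend in a Lipschitz way on the base point. Hence, in the Hausdorff metric, $G_\eta$ has Lipschitz constant $O(\varepsilon)$ on the ball of radius $\varepsilon$, and

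$$T_c(A_\eta)=T(A_\eta)=R^3\times\{0\}.$$

For the cone $\{0\}$, both epiderivatives of $G_\eta$ at the origin therefore exist and equal zero.

By Lemma 3.2 and Theorem 3.1, the multiplier rule holds on $A_\eta^k$ if and only if $\eta^k\neq0$ in the stable homotopy groups of spheres. It is classical that $\eta^3\ne0$ and $\eta^4=0$ [21]. So the rule holds for every problem (Q) with at most three inclusions $z_i\in G_\eta(x_i)$, and fails for some problem with four such inclusions and everywhere differentiable data.

## 4. Classification of optimality criteria

Example 3.1 shows that the validity of the multiplier rule is not inherited by products. We now determine the families for which it is.

DEFINITION 4.1. The *support* of an admissible set $A$ is

$$\operatorname{supp}A=\bigcap_{v\in\operatorname{ri}T(A)}\operatorname{supp}\omega(A,v).$$

For $\mathfrak p\in\mathcal P$, let $\mathcal A_{\mathfrak p}$ be the class of admissible sets whose support contains $\mathfrak p$.

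By Lemma 3.2, an admissible convex set has support $\mathcal P$. By the same lemma, $\operatorname{supp}A=\operatorname{supp}\omega(A,0)$ when $T(A)$ is a subspace.

The next definition involves neither homotopy theory nor a particular optimization problem.

DEFINITION 4.2. A class $\mathcal A$ of admissible sets is a *calculus* if the following conditions hold.

(a) $\mathcal A$ contains all linear subspaces and is closed under products.

(b) Let $A\in\mathcal A$, and let $\Phi$ be a semialgebraic homeomorphism of the ambient space, of class $\mathcal D$, with $\Phi(0)=0$ and $\Phi'$ invertible. Then $\Phi(A)\in\mathcal A$.

(c) If $A_1,A_2\subseteq R^n$ belong to $\mathcal A$ and $T(A_1)-T(A_2)=R^n$, then $T(A_1\cap A_2)=T(A_1)\cap T(A_2)$.

LEMMA 4.1. *Let $\mathfrak p\in\mathcal P$ and $A\in\mathcal A_{\mathfrak p}$.*

(i) *Let $h:R^n\to E$ be semialgebraic and of class $\mathcal D$, with $h(0)=0$ and $h'(T(A))=E$. Then $A\cap h^{-1}(0)$ belongs to $\mathcal A_{\mathfrak p}$, and its contingent cone is $T(A)\cap\ker h'$.*

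(ii) *Let $A_1$ be admissible and $\Phi$ of class $\mathcal D$, with $\Phi(0)=0$, $\Phi(A)\subseteq A_1$ and $\Phi'(T(A))=T(A_1)$. Then $A_1\in\mathcal A_{\mathfrak p}$.*

(iii) *The class $\mathcal A_{\mathfrak p}$ is a calculus, and it contains the intersections occurring in* (c).

PROOF. (i) The contingent cone is clearly contained in $T\cap\ker h'$. Since $h'(T)=E$, the set $(\operatorname{ri}T)\cap\ker h'$ is nonempty. It is therefore the relative interior of $T\cap\ker h'$, and it spans $L\cap\ker h'$. Lemma 3.1(i) and closedness of the contingent cone give the reverse inclusion. Lemma 3.1(ii), with $\Phi$ the identity, gives membership of $\mathcal A_{\mathfrak p}$.

(ii) Every vector of $\operatorname{ri}T(A_1)$ is the image under $\Phi'$ of a vector of $\operatorname{ri}T(A)$. Apply Lemma 3.1(ii) with $E=\{0\}$.

(iii) Condition (a) follows from Lemma 3.2 and (1). In (b), the inverse of $\Phi$ is differentiable at $0$. Thus $T(\Phi(A))=\Phi'(T(A))$, and (ii) applies. For (c), apply (i) to $A_1\times A_2$ with $h(w_1,w_2)=w_1-w_2$, and then apply (ii) to the first projection. □

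Part (ii), with $A$ a convex cone, covers admissible sets whose contingent cone is realized by a continuous family of arcs in Boltyanskii's sense. These sets belong to every $\mathcal A_{\mathfrak p}$.

We come to the main result.

THEOREM 4.1. *For any family $\mathcal F$ of admissible sets, the following statements are equivalent.*

(i) *The multiplier rule holds on every finite product of members of $\mathcal F$, repetitions being allowed.*

(ii) *There is $\mathfrak p\in\mathcal P$ such that $\mathcal F\subseteq\mathcal A_{\mathfrak p}$.*

(iii) *The family $\mathcal F$ is contained in a calculus.*

PROOF. Suppose (ii) fails. By Lemma 2.3(ii), there are finitely many sets $A_i\in\mathcal F$, not necessarily distinct, and vectors $v_i\in\operatorname{ri}T(A_i)$ such that the supports of the indices $\omega(A_i,v_i)$ have empty intersection. Put $A=\prod A_i$ and $v=(v_i)$. By (1) and Lemma 3.2(i), $\omega(A,v)$ has empty support.

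Lemma 2.3(i) then gives $k$ with $\omega(A^k,(v,\dots,v))=0$. By Theorem 3.1 the multiplier rule fails on $A^k$. Thus (i) implies (ii).

Lemma 4.1 shows that (ii) implies (iii).

Assume (iii), and let $A$ be a finite product of members of $\mathcal F$. Suppose $\omega(A,v)=0$ for some $v$. Enlarge $A$ as in Lemma 3.3, which keeps it in the calculus, and take the semialgebraic map $h$ of that lemma. Put

$$A_1=\{(w,r,h(w,r)):w\in A,\ r\in R\},\qquad A_2=R^n\times R\times\{0\}.$$

The set $A_1$ is the image of $A\times R\times\{0\}$ under the homeomorphism $(w,r,y)\mapsto(w,r,y+h(w,r))$. So both sets belong to the calculus. Since $h'(T\times R)=L$, the difference of their contingent cones is the whole space.

Both cones contain $(v,1,0)$. This vector is not tangent to $A_1\cap A_2$, because $h$ has no zero on $\Gamma$. That contradicts (c). Hence no index of $A$ vanishes, and Theorem 3.1 gives (i). □

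THEOREM 4.2. (i) *The maximal calculi are exactly the classes $\mathcal A_{\mathfrak p}$, $\mathfrak p\in\mathcal P$, and these are pairwise distinct. They are also exactly the maximal families with property* (i) *of Theorem 4.1.*

(ii) *If $\mathfrak p\neq\mathfrak q$, there are sets $\Omega_1\in\mathcal A_{\mathfrak p}$ and $\Omega_2\in\mathcal A_{\mathfrak q}$ in a common space $R^m$ such that*

$$T(\Omega_1)-T(\Omega_2)=R^m,\qquad T(\Omega_1)\cap T(\Omega_2)\ne\{0\},\qquad\Omega_1\cap\Omega_2=\{0\}.$$

PROOF. Let $\mathfrak p\ne\mathfrak q$. Some set $U(p,n)$ contains exactly one of them. By Lemmas 2.3(iii) and 3.4, there are sets $A_1\in\mathcal A_{\mathfrak p}$ and $A_2\in\mathcal A_{\mathfrak q}$ with disjoint supports, whose contingent cones are subspaces $L_1\subseteq R^{n_1}$ and $L_2\subseteq R^{n_2}$. In particular, neither class contains the other. Together with Theorem 4.1 and Lemma 4.1, this proves (i).

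For (ii), replace $A_1$ and $A_2$ by suitable powers. By Lemma 2.3(i) we may then assume that $\omega(A_1\times A_2,0)=0$. Apply Lemma 3.3, absorbing the factor $R^j$ into $A_2$. Write $w=(w_1,w_2)$ and define

$$\Omega_1=\{(w,r):w_1\in A_1,\ |w|\le r\le r_0\},\qquad \Omega_2=\{(w,r):w_2\in A_2,\ h(w,r)=0\}.$$

The first set is a transversal intersection of $A_1\times R^{n_2}\times R$ with a convex set. For the second, note that $h'(w,r)=\pi w$. Lemma 4.1 shows that $\Omega_1\in\mathcal A_{\mathfrak p}$, $\Omega_2\in\mathcal A_{\mathfrak q}$, and

$$T(\Omega_1)=\{(w,r):w_1\in L_1,\ |w|\le r\},\qquad T(\Omega_2)=L_1^\perp\times\{0\}\times R.$$

The difference of these cones is the whole space, and both contain $(0,0,1)$. Since $h$ has no zero on $\Gamma$, the two sets meet only at the origin. □

In particular, the multiplier rule on $\Omega_1\times\Omega_2$ fails even for linear data: minimize $-r$ subject to equality of the two components.

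EXAMPLE 4.1. Let $\chi_1:S^1\to S^1$ be the map $z\mapsto z^2$. Let $\chi_2:RP^2\to S^2$ be a semialgebraic representative of the map collapsing a projective line. The cofibre sequence

$$RP^2\xrightarrow{\ \chi_2\ }S^2\xrightarrow{\ 2\ }S^2$$

shows that $\operatorname{supp}\chi_2=U(2,1)$ and $\chi_1\wedge\chi_2=0$. The support of $\chi_1$ is the complement of $U(2,1)$. Thus the multiplier rule holds with any number of copies of $G_{\chi_1}$, and with any number of copies of $G_{\chi_2}$. It fails for some problem containing one copy of each.

EXAMPLE 4.2. For finite $n$ we have $\{(p,n)\}=U(p,n)\setminus U(p,n+1)$. By (1) and Lemmas 2.3(iii) and 3.4, there is a map $G_\chi$ whose graph has support exactly $\{(p,n)\}$. The multiplier rule holds with any number of copies of this map. Yet its index at $0$ vanishes in ordinary homology over every field, and $\mathcal A_{(p,n)}$ is the only maximal calculus containing its graph.

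We finally return to the problem of [14], now with several constraints:

(P) W Min $F(x)$ subject to $G_i(x)\cap(-D_i)\ne\emptyset$, $\ i=1,\dots,k$.

Here $F:X\to2^Y$ and $G_i:X\to2^{Z_i}$. The cones $C$ and $D_i$ are pointed, closed and convex, and $\operatorname{int}C\ne\emptyset$. The cones $D_i$ are semialgebraic and may have empty interior; $D_i=\{0\}$ gives the inclusion $0\in G_i(x)$. A pair $(x^*,y^*)$, with $x^*$ feasible and $y^*\in F(x^*)$, is a *weak minimizer* if $y^*\notin F(x)+\operatorname{int}C$ for every feasible $x$.

THEOREM 4.3. *Let $(x^*,y^*)$ be a weak minimizer of* (P)*, and let $z_i^*\in G_i(x^*)\cap(-D_i)$. Suppose that $DF(x^*,y^*)$ and all $DG_i(x^*,z_i^*)$ exist, and that the sets*

$$A_0=\operatorname{epi}(F)-(x^*,y^*),\qquad A_i=\operatorname{epi}(G_i)-(x^*,z_i^*)$$

*belong to a common class $\mathcal A_{\mathfrak p}$. Then there are $\varphi\in C^*$ and $\psi_i\in D_i^*$, not all zero, such that $\psi_i(z_i^*)=0$ for every $i$ and*

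$$\varphi\big(DF(x^*,y^*)(x)\big)+\sum_{i=1}^k\psi_i\big(DG_i(x^*,z_i^*)(x)\big)\ge0\quad\text{for all }x\in X.$$

PROOF. Take variables $(x_0,y)\in A_0$, $(x_i,z_i)\in A_i$ and $d_i\in D_i+z_i^*$. The origin is a weak minimizer of $y$ subject to $x_i-x_0=0$ and $z_i+d_i=0$ for $i=1,\dots,k$. The convex sets $D_i+z_i^*$ belong to $\mathcal A_{\mathfrak p}$. By Theorem 4.1 there are multipliers $\varphi\in C^*$, $\xi_i$ and $\psi_i$, not all zero, such that

$$\varphi(y)+\sum_i\xi_i(x_i-x_0)+\sum_i\psi_i(z_i+d_i)\ge0$$

on the product of the contingent cones.

Varying $d_i$ alone shows that $\psi_i\ge0$ on $D_i+z_i^*$. Hence $\psi_i\in D_i^*$ and $\psi_i(z_i^*)=0$. Each $T(A_i)$ projects onto $X$, so if $\varphi$ and all $\psi_i$ were zero, every $\xi_i$ would be zero too. Finally, take $x_0=\dots=x_k=x$ and $d_i=0$, and let $y$ and $z_i$ be the values of the epiderivatives at $x$. □

REMARK 4.1. The classification concerns finite-dimensional semialgebraic sets, with data and changes of variables of class $\mathcal D$. We make no claim for arbitrary closed sets, or for theories which admit only continuously differentiable data. Clarke's theory is of the latter kind. Indeed, by Example 3.1 and Theorem 4.1, the set $A_\eta$ lies in no calculus, although its Clarke and contingent cones coincide.
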